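\documentclass[12pt,oneside,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}
\numberwithin{equation}{section}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{remark}{Remark}[section]
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\eps}{\varepsilon}

\begin{document}
\title{Tempered Erlang Queue of Order Greater than One}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
In this paper, we study how far the order $\alpha$ of the tempered Erlang queue with multiple arrivals can be taken beyond the range $0<\alpha<1$ in which it is defined by a time-change. The system starts empty and its traffic intensity is $\rho\neq1$. For every $\alpha>1$, the governing equations are shown to have a probability solution if and only if the tempering parameter $\theta$ reaches a positive threshold. An explicit lower bound on the threshold is obtained, and it is proved to be exact for all $\alpha$ sufficiently close to one. In that range, the least value of $\theta^\alpha$ is an explicit multiple of $1-1/\alpha$ if $\rho<1$, and it is the decay parameter of the classical queue if $\rho>1$. Under strictly stronger tempering, a semi-Markov queue with these state probabilities is constructed for every order.
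\end{abstract}

\maketitle

\section{Introduction}
In the Erlang queue, a single server takes each customer through $k$ exponential phases of rate $k\mu$. Its transient behaviour was studied by Luchak (1958) and Griffiths \textit{et al.} (2006). Following the fractional $M/M/1$ queue of Cahoy \textit{et al.} (2015), Ascione \textit{et al.} (2020) ran it on an inverse stable clock. Pote and Kataria (2025) allowed batches of $m$ customers to arrive at rate $\lambda_m$, $1\le m\le l$. Other queues with Mittag-Leffler inter-event times are treated by Butt \textit{et al.} (2023) and Ascione and Caputo (2026). In all these models, the order $\alpha$ is at most one.

Dhillon and Kataria (2025) replaced the stable clock by a tempered stable one with Laplace exponent $(z+\theta)^\alpha-\theta^\alpha$, where $\theta>0$ and $0<\alpha<1$. They derived and solved the equations for the state probabilities, and found the law of the busy period. For single arrivals, they also found the laws of inter-arrival, inter-phase and sojourn times. Their equations and transforms still make sense for $\alpha>1$, but there is then no subordinator behind them. So it is natural to ask whether they continue to define probability distributions. The question also matters for modeling, since for $\alpha<1$ the inter-arrival times are always more variable than exponential ones.

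Some related facts are known. The fundamental solution of the time-fractional diffusion equation on the line stays positive for $1<\alpha<2$ (see Fujita (1990)). For general memory kernels positivity may fail (see Sokolov (2002)), and the usual way to secure it is to exhibit a semi-Markov process (see Breuer and Vacchini (2009)). Yannaros (1988) proved that a gamma renewal process of shape greater than one cannot be obtained by thinning. As we shall see, this decides when the sojourn time formula survives, but it never gives the right answer for the state probabilities. We know of no earlier determination of the tempering needed for their positivity.

In this paper, we take an initially empty system with traffic intensity $\rho=\sum_m m\lambda_m/\mu\ne1$. Put $\Lambda=\sum_m\lambda_m$ and
\begin{equation}\label{phi}
\phi(s)=\sum_{m=1}^{l}\lambda_m(e^{mks}-1)+k\mu(e^{-s}-1),\quad s\in\mathbb{R}.
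\end{equation}
Let $s_0$ be the positive zero of $\phi$ if $\rho<1$, and the minimizer of $\phi$ if $\rho>1$. For each $\alpha>1$, we show that the solution is a probability distribution at all times if and only if $\theta^\alpha\ge c_*(\alpha)$, where
\begin{equation}\label{introbound}
\sup_{s\ge s_0}\Big\{\Big(1-\frac1\alpha\Big)\frac{\phi'(s)^2}{\phi''(s)}-\phi(s)\Big\}\le c_*(\alpha)<\Lambda+k\mu .
\end{equation}
Our main result is that the lower bound is attained on a whole interval of orders. There is an $\alpha_0>1$, depending on $k$ and the rates, such that for $1<\alpha\le\alpha_0$,
\begin{equation}\label{introexact}
c_*(\alpha)=\begin{cases}
\Big(1-\dfrac1\alpha\Big)\dfrac{\phi'(s_0)^2}{\phi''(s_0)}, & \rho<1,\\[3mm]
-\min\phi, & \rho>1.
\end{cases}
\end{equation}
For the $M/M/1$ queue, these two values are $(1-1/\alpha)(\mu-\lambda)^2/(\mu+\lambda)$ and $(\sqrt\lambda-\sqrt\mu)^2$. Thus, as $\alpha$ crosses one, the required tempering starts from zero in an underloaded queue and jumps in an overloaded queue. Our proof does not give a value of $\alpha_0$, and we do not determine $c_*(\alpha)$ beyond it. Some restriction on $\alpha$ is needed in \eqref{introexact}, because for single arrivals $c_*(\alpha)\to\Lambda+k\mu$ as $\alpha\to\infty$. The sections are arranged as follows.

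In Section \ref{sec2}, we fix the notation and recall a factorization for the classical queue. In Section \ref{sec3}, we construct a semi-Markov queue of any order when $\theta^\alpha\ge\Lambda+k\mu$, and prove \eqref{introbound}. We then treat the overloaded queue and the busy period. In Section \ref{sec4}, we prove \eqref{introexact} for the underloaded queue. This is the delicate case. At the threshold, the variance in the relevant central limit theorem vanishes, and the limits are signed laws which interpolate between the Gaussian and Airy kernels. We show that their distribution functions are nevertheless positive.

\section{Preliminaries}\label{sec2}
This section contains the definitions and standard results on which the proofs rest.

\subsection{Tempered fractional derivative}
For $\theta>0$ and $\alpha>0$, we write
\[
c=\theta^\alpha,\qquad \Psi(z)=\Psi_{\theta,\alpha}(z)=(z+\theta)^\alpha-c,
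\]
with the principal branch of the power. For $0<\alpha<1$, the Caputo tempered fractional derivative satisfies (see Alrawashdeh \textit{et al.} (2017), Eq. (2.9))
\begin{equation}\label{caputo}
\mathcal{L}(\partial_t^{\theta,\alpha}f(t);z)=\Psi(z)\Big(\tilde f(z)-\frac{f(0)}{z}\Big),
\end{equation}
where $\tilde f$ is the Laplace transform of $f$. For every $\alpha>0$, we interpret equations involving $\partial_t^{\theta,\alpha}$ through \eqref{caputo} for large $z$. When $\alpha>1$, this sets the additional initial data to zero. For example, $\alpha=2$ gives the telegraph operator $f''+2\theta f'$ with $f'(0)=0$.

\subsection{Laplace transforms and oscillatory integrals}
We use three classical results.

\textit{Pringsheim--Landau theorem} (see Widder (1941), Chapter II, Theorem 5b). If the Laplace transform of a non-zero positive measure on $[0,\infty)$ converges for large $z$ and continues analytically along a real interval $(z_0,\infty)$, then it converges on that interval. In particular, the continuation is positive and log-convex there. The analogous convergence statement holds for power series with non-negative coefficients.

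\textit{Bernstein functions} (see Schilling \textit{et al.} (2012), Chapters 1 and 3). The completely monotone functions on $(0,\infty)$ are the Laplace transforms of positive measures. A positive function $f$ with completely monotone derivative is called a Bernstein function. For such $f$, the function $f(z)/z$ is completely monotone, and so is $g\circ f$ whenever $g$ is.

\textit{Van der Corput's lemma} (see Stein (1993), Chapter VIII, Section 1.2). If $h$ is real and smooth on a bounded interval $J$, and $|h''|\ge\tau>0$ there, then
\begin{equation}\label{vdc}
\Big|\int_Je^{ih(u)}g(u)\dd u\Big|\le C\tau^{-1/2}\|g\|_J,\qquad \|g\|_J=\sup_J|g|+\int_J|g'(u)|\dd u,
\end{equation}
where $C$ is an absolute constant.

\subsection{Erlang queue with multiple arrivals}
Throughout, $k,l\ge1$, $\mu>0$, $\lambda_1,\dots,\lambda_{l-1}\ge0$ and $\lambda_l>0$ are fixed, and $\rho\ne1$. We put
\[
\nu=k\mu,\qquad q=\Lambda+k\mu,\qquad d=kl.
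\]
We describe the queue by the number of phases in the system, which determines both the number of customers and the phase in service. This is a Markov chain on $\mathbb{N}_0$ which moves from $n$ to $n+mk$ at rate $\lambda_m$, and from $n\ge1$ to $n-1$ at rate $\nu$. Its generator $A$ acts boundedly on row vectors in $\ell^1$. Let $P_n(t)$ be its state probabilities when it starts from $0$, and let $F_n(w)=w\tilde P_n(w)$.

The function $\phi$ in \eqref{phi} is strictly convex. Let $s_*$ be its minimizer and $\gamma=-\phi(s_*)$. As $\phi'(0)=\nu(\rho-1)\neq0$, we have $0<\gamma<q$. For $w>-\gamma$, the equation $\phi(s)=w$ has two real roots, which we denote by
\[
\log\xi(w)<s_*<s(w).
\]
Both are analytic in $w$, and we set $\xi(-\gamma)=e^{s_*}$. Define
\[
H(u,x)=\frac1\nu\sum_{m=1}^l\lambda_m\sum_{r=1}^{mk}u^rx^{mk+1-r},\qquad
\frac{1}{1-H(u,x)}=\sum_{n=0}^\infty U_n(x)u^n .
\]
The polynomial $H$ is divisible by $ux$ and has degree $d$ in $u$. Hence $U_n$ is a polynomial of the form
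\begin{equation}\label{Un}
U_n(x)=\sum_{j\ge n/d}U_{n,j}x^j,\qquad U_{n,j}\ge0 .
\end{equation}
Part (ii) of the next lemma is the Wiener--Hopf factorization of a skip-free walk (see Asmussen (2003), Chapter VIII). We include a proof for completeness.

\begin{lemma}\label{classical}
(i) There are $\xi_j\ge0$, with $\xi_1=\nu$, such that
\begin{equation}\label{xiseries}
\xi(w)=\sum_{j=1}^\infty\xi_j(w+q)^{-j},\quad w\ge-\gamma .
\end{equation}
This extends $\xi$ analytically to $|w+q|>q-\gamma$. If $w_0\ge-\gamma$ and $|w+q|\ge w_0+q$, then
\begin{equation}\label{Ubound}
|\xi(w)|\le\xi(w_0)\frac{w_0+q}{|w+q|},\qquad |U_n(\xi(w))|\le U_n(\xi(w_0))\Big(\frac{w_0+q}{|w+q|}\Big)^{n/d}.
\end{equation}

(ii) We have $H(1,\xi(0))=\min\{\rho,1\}$ and
\begin{equation}\label{WH}
F_n(w)=\big(1-H(1,\xi(w))\big)U_n(\xi(w)),\quad w>0.
\end{equation}
We use \eqref{WH} to extend $F_n$ to $|w+q|>q-\gamma$.

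(iii) For each $w_0>-\gamma$, the functions $e^{ns(w)}U_n(\xi(w))$ converge uniformly on a complex disc about $w_0$, and the limit is positive at $w_0$.
\end{lemma}

\begin{proof}
(i) For $w>0$, let $x<1$ be the Laplace transform at $w$ of the passage time from $1$ to $0$. Conditioning on the first jump gives $(w+q)x=\nu+\sum_m\lambda_mx^{mk+1}$, that is, $\phi(\log x)=w$. So $x=\xi(w)$. Conditioning on the number of jumps gives \eqref{xiseries} for $w>0$. Pringsheim's theorem and monotone convergence extend it to $w\ge-\gamma$. The bounds follow termwise from \eqref{xiseries} and \eqref{Un}.

(ii) A direct calculation gives
\begin{equation}\label{factor}
\phi(\log x)-\phi(\log u)=\frac{\nu(u-x)}{ux}\big(1-H(u,x)\big).
\end{equation}
In particular, $H(e^{s(w)},\xi(w))=1$ for $w>-\gamma$. If $\rho>1$, then $s(0)=0$ and so $H(1,\xi(0))=1$. If $\rho<1$, then $\xi(0)=1$ and $H(1,1)=\rho$. By the forward equations, $F(u)=\sum_nF_n(w)u^n$ satisfies
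\[
\big(w-\phi(\log u)\big)F(u)=w-\nu(u^{-1}-1)F_0(w),\quad 0<u\le1 .
\]
The right side is affine in $1/u$ and vanishes at $u=\xi(w)$. By \eqref{factor}, the product $F(u)(1-H(u,\xi(w)))$ is therefore constant in $u$. Since $F(1)=1$, we get \eqref{WH}.

(iii) The coefficients of $u,\dots,u^d$ in $H(u,\xi(w_0))$ are all positive. So $e^{s(w_0)}$ is a simple zero of $1-H(u,\xi(w_0))$, and it is the only zero in some closed disc $|u|\le r$ with $r>e^{s(w_0)}$. For complex $w$ near $w_0$, the only zero in this disc is $e^{s(w)}$. By the residue theorem, uniformly in such $w$,
\[
U_n(\xi(w))=\frac{e^{-(n+1)s(w)}}{\partial_uH(e^{s(w)},\xi(w))}+O(r^{-n}).\qedhere
\]
\end{proof}

\section{Tempered Erlang queue of arbitrary order}\label{sec3}
In terms of phases, the system in Theorem 3.1 of Dhillon and Kataria (2025) is
\begin{equation}\label{system}
\partial_t^{\theta,\alpha}p(t)=p(t)A,\qquad p(0)=\mathbf{e}_0=(1,0,0,\dots),
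\end{equation}
where $p(t)=(p_n(t))_{n\ge0}$. We consider it for all $\alpha>0$, among continuous and exponentially bounded $\ell^1$-valued functions. Let $\{N(t)\}_{t\ge0}$ be the renewal process whose waiting times have the gamma distribution with shape $\alpha$ and rate $\theta$.

\begin{theorem}\label{construction}
(i) The system \eqref{system} has the unique solution
\begin{equation}\label{gammaseries}
p(t)=\sum_{j=0}^\infty\Pr(N(t)=j)\,\mathbf{e}_0(I+A/c)^j .
\end{equation}
It satisfies $\sum_np_n(t)=1$ and, for large $z$,
\begin{equation}\label{LT}
\tilde p_n(z)=\frac{F_n(\Psi(z))}{z}=\tilde p_0(z)\,U_n(\xi(\Psi(z))).
\end{equation}

(ii) If $c\ge q$, then $p(t)$ is the distribution at time $t$ of a semi-Markov queue with the same jump chain as the Erlang queue. Its inter-arrival times, inter-phase times and sojourn times in non-zero states have Laplace transform $r/(r+\Psi(z))$ with $r=\Lambda$, $\nu$ and $q$, respectively.

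(iii) For $\alpha>1$ and $r>0$, the function $r/(r+\Psi(z))$ is the Laplace transform of a probability distribution if and only if $c\ge r$.
\end{theorem}

\begin{proof}
(i) By \eqref{caputo}, the system is equivalent to $\tilde p(z)=z^{-1}\Psi(z)\mathbf{e}_0(\Psi(z)I-A)^{-1}$ for large $z$. This gives uniqueness and \eqref{LT}. The gamma waiting time has transform $g(z)=c/(c+\Psi(z))$, so $\Pr(N(t)\ge j)\le e^{zt}g(z)^j$ for every $z>0$. Hence \eqref{gammaseries} converges to a continuous and exponentially bounded function. Its transform is $z^{-1}(1-g)\sum_jg^j\mathbf{e}_0(I+A/c)^j$, which is the required one. The rows of $I+A/c$ sum to one, and so do the entries of $p(t)$.

(ii) If $c\ge q$, then $I+A/c$ is a stochastic matrix. We run the corresponding chain at the renewal epochs of $N$. At each epoch, $m$ customers arrive with probability $\lambda_m/c$, a phase is completed with probability $\nu/c$ if the server is busy, and otherwise nothing happens. Each of the three times in question is a geometric sum of gamma variables with success probability $r/c$. Such a sum has transform $r/(r+\Psi(z))$.

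(iii) The geometric sum gives sufficiency. If $r>c$, the function is analytic and strictly decreasing on $(-\theta,\infty)$. Its derivative tends to $0$ at $-\theta$ because $\alpha>1$. So it is not convex, and the Pringsheim--Landau theorem shows that it is not the transform of a distribution.
\end{proof}

\begin{remark}
Formula \eqref{gammaseries} is the uniformization of Jensen (1953) with gamma waiting times. For $\alpha\le1$, the link between the gamma law and the tempered derivative appears in Beghin and Gajda (2020). Part (iii) restates the result of Yannaros (1988). The law in (iii) has squared coefficient of variation $1-(1-1/\alpha)r/c$. So, for $\alpha>1$, the inter-event times in (ii) are less variable than exponential ones.
\end{remark}

\subsection{Lower bound on the tempering parameter}
We call the pair $(\alpha,c)$ \emph{admissible} if $p_n(t)\ge0$ for all $n\ge0$ and $t\ge0$. Let $\underline{c}(\alpha)$ denote the supremum in \eqref{introbound}, and let
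\[
S(z)=s(\Psi(z)).
\]
For $\rho<1$, we put $\kappa=\phi'(s_0)^2/\phi''(s_0)$. The choice $s=s_0$ in the supremum shows that
\begin{equation}\label{endpoint}
\underline{c}(\alpha)\ge(1-1/\alpha)\kappa\ \text{ if }\rho<1,\qquad \underline{c}(\alpha)\ge\gamma\ \text{ if }\rho>1 .
\end{equation}

\begin{theorem}\label{lower}
If $\alpha>1$ and $(\alpha,c)$ is admissible, then $c\ge\underline{c}(\alpha)$.
\end{theorem}

\begin{proof}
Let $J=(0,\infty)$ if $\rho<1$, and $J=\{z>-\theta:\Psi(z)>-\gamma\}$ if $\rho>1$. The function $F_n(\Psi(z))/z$ is analytic along $J$. Indeed, for $\rho>1$ we have $F_n(0)=0$ by Lemma \ref{classical}(ii), so the singularity at $0$ is removable. By the Pringsheim--Landau theorem, every $\tilde p_n$ is positive and log-convex on $J$. From \eqref{LT} and Lemma \ref{classical}(iii), $n^{-1}\log\tilde p_n(z)\to-S(z)$. Hence $S$ is concave on $J$.

Suppose that $\rho>1$ and $c<\gamma$. Then $J=(-\theta,\infty)$, and $S'(z)=\alpha(z+\theta)^{\alpha-1}s'(\Psi(z))$ tends to $0$ as $z\downarrow-\theta$. This is impossible for a strictly increasing concave function. So $c\ge\gamma$ if $\rho>1$.

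In both cases, it follows that $S$ maps $J$ onto $(s_0,\infty)$. Its inverse $(\phi(s)+c)^{1/\alpha}-\theta$ is convex there. On differentiating twice, we get $(\phi+c)\phi''\ge(1-1/\alpha)\phi'^2$ on $(s_0,\infty)$, and by continuity also at $s_0$.
\end{proof}

Next, we show that admissibility is decided by a single threshold. The proof subordinates one tempered equation to another. Subordination of this kind is studied in Khor and Li (2026).

\begin{theorem}\label{threshold}
There is a non-decreasing function $c_*$ on $(1,\infty)$, with $0<\underline{c}(\alpha)\le c_*(\alpha)\le q$, such that $(\alpha,c)$ is admissible if and only if $c\ge c_*(\alpha)$.
\end{theorem}

\begin{proof}
Let $(\alpha,c)$ be admissible, $1<\alpha'\le\alpha$ and $c'=\theta'^{\alpha'}\ge c$. Write $1-(1-x)^{1/\alpha}=\sum_{j\ge1}\beta_jx^j$, where all $\beta_j$ are positive. For $z\ge0$, put
\begin{align}
f(z)&=\big((z+\theta')^{\alpha'}-c'+c\big)^{1/\alpha}-\theta\label{bernstein}\\
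&=(z+\theta')^{\alpha'/\alpha}-\sum_{j=1}^\infty\beta_j(c'-c)^j(z+\theta')^{-\alpha'(j-1/\alpha)}-\theta.\nonumber
\end{align}
We have $f(0)=0$, and the series shows that $f'$ is completely monotone. Thus $f$ is a Bernstein function, and $\Psi_{\theta',\alpha'}=\Psi_{\theta,\alpha}\circ f$. By \eqref{LT}, the solution for $(\alpha',c')$ has transforms $z^{-1}f(z)\tilde p_n(f(z))$. These are completely monotone since $0\le p_n\le1$. So $(\alpha',c')$ is admissible.

By \eqref{gammaseries}, $p_n(t)$ is continuous in $c>0$. The admissible values of $c$ thus form a closed half-line, which contains $q$ by Theorem \ref{construction}. The lower bound is Theorem \ref{lower}.
\end{proof}

\begin{remark}\label{largealpha}
Let $l=1$, $X=\lambda_1e^{ks}$ and $Y=\nu e^{-s}$. Then
\[
\frac{\phi'(s)^2}{\phi''(s)}-\phi(s)=q-\frac{(k+1)^2XY}{k^2X+Y}<q .
\]
On taking $e^s=\alpha^{1/(k+1)}$, we get $\underline{c}(\alpha)\ge q-O(\alpha^{-1/(k+1)})$. So, for single arrivals, the tempering used in Theorem \ref{construction}(ii) is asymptotically optimal as $\alpha\to\infty$. Since $\kappa<q$ and $\gamma<q$, formula \eqref{introexact} then fails for large $\alpha$.
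\end{remark}

\subsection{Overloaded queue and the busy period}
The results of this subsection follow from a perturbation of the passage time density.

\begin{lemma}\label{passage}
The function $\xi(\Psi(z))$, $z\ge0$, is the Laplace transform of a positive function in each of the following cases:

(a) $c=\gamma$, and $\alpha>1$ is sufficiently close to $1$;

(b) $\alpha>1$ is fixed, and $c<q$ is sufficiently close to $q$.
\end{lemma}

\begin{proof}
Put $z_0=(c-\gamma)^{1/\alpha}<\theta$, $W(z)=(z+z_0)^\alpha-c$ and $X(z)=\xi(W(z))$. As $\xi(\Psi(z))=X(z+\theta-z_0)$, it is enough to treat $X$. We regard (a) as a perturbation of the pair $(1,\gamma)$, and (b) as a perturbation of $(\alpha,q)$. At both base pairs, $W(z)+q=(z+z_1)^\alpha$ with $z_1=(q-\gamma)^{1/\alpha}$. By \eqref{xiseries}, $X$ is then the transform of
\begin{equation}\label{base}
e^{-z_1t}\sum_{j=1}^\infty\frac{\xi_jt^{\alpha j-1}}{\Gamma(\alpha j)}>0 .
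\end{equation}

Since $\phi''(s_*)>0$, near $w=-\gamma$ the root $\xi(w)$ is an analytic function of $\sqrt{w+\gamma}$ with negative derivative at $0$. In case (a), $\sqrt{W(z)+\gamma}=z^{\alpha/2}$. In case (b), it is $z^{1/2}$ times an analytic function which is positive at $0$. This continues $X$ to $\{0<|z|<2r,\ |\arg z|<\pi\}$ for some $r>0$ which is the same for all pairs near the base pair.

Choose $\delta>0$ so small that $|z+z_1|>z_1$ on the part $|z|\ge r$ of the sector $\Sigma=\{z\neq0:|\arg z|\le\pi/2+\delta\}$. On this part, $|W(z)+q|>q-\gamma$ holds at the base pair and at all nearby pairs. Thus $X$ is analytic and bounded on $\Sigma$, and it depends continuously on the parameter that is being varied. Uniformly on $\Sigma$ and in this parameter,
\[
X(z)=\nu z^{-\alpha}+O(|z|^{-\alpha-1}),\qquad X(z)=e^{s_*}-Bz^{\beta}+O(|z|^{2\beta}).
\]
Here $\beta=\alpha/2$ in (a), $\beta=1/2$ in (b), and $B$ is positive and continuous in the parameter.

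The inverse transform of $X$ is $\psi(t)=(2\pi it)^{-1}\int e^zX(z/t)\dd z$, where the integral is taken upwards along the boundary of $\Sigma\cap\{|z|\ge1\}$. Hankel's formula gives, with uniform error terms,
\[
\psi(t)=\frac{\nu t^{\alpha-1}}{\Gamma(\alpha)}+O(t^\alpha),\qquad \psi(t)=\frac{Bt^{-1-\beta}}{|\Gamma(-\beta)|}+O(t^{-1-2\beta}).
\]
So $\psi>0$ outside a fixed compact subinterval of $(0,\infty)$. On that subinterval, $\psi$ converges uniformly to \eqref{base} as the pair tends to the base pair.
\end{proof}

\begin{theorem}\label{overloaded}
For every $\alpha>1$, we have $c_*(\alpha)<q$. If $\rho>1$, then there is an $\alpha_0>1$ such that
\[
c_*(\alpha)=\underline{c}(\alpha)=\gamma,\qquad 1<\alpha\le\alpha_0 .
\]
\end{theorem}

\begin{proof}
In both cases of Lemma \ref{passage}, $H(1,\xi(\Psi(z)))$ is the transform of a non-negative function $h$. Its total mass is $H(1,\xi(0))\le1$. By \eqref{WH} and \eqref{LT}, $p_0(t)=1-\int_0^th(u)\dd u\ge0$. By \eqref{Un} and \eqref{LT}, each $p_n$ is the convolution of $p_0$ with a positive measure. So these pairs are admissible. Case (b) gives the first assertion. Case (a), together with Theorem \ref{threshold} and \eqref{endpoint}, gives the second.
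\end{proof}

\begin{remark}
The lower bound is not attained at every order. Take $k=l=1$, $\lambda=\lambda_1>\mu$ and $\alpha=2$. Then $\sqrt{\phi(s)+\gamma}=2(\lambda\mu)^{1/4}\sinh((s-s_*)/2)$ is convex for $s\ge s_*$, so $\underline{c}(2)=\gamma$. For $c=\gamma$ and $\zeta=z+\theta$,
\[
z\tilde p_0(z)=1-\frac{1}{2\mu}\Big(\zeta^2+2\sqrt{\lambda\mu}-\zeta\sqrt{\zeta^2+4\sqrt{\lambda\mu}}\Big).
\]
Thus $\tilde p_0$ is analytic along the whole real axis, but it is not entire. By the Pringsheim--Landau theorem, $p_0$ takes negative values. Hence $c_*(2)>\underline{c}(2)$.
\end{remark}

In Theorem 3.6 of Dhillon and Kataria (2025), a busy period that starts with $j$ phases has Laplace--Stieltjes transform $\xi(\Psi(z))^j$. The next result holds for both $\rho<1$ and $\rho>1$.

\begin{theorem}\label{busy}
Let $j\ge1$ and $\alpha>1$. If $\xi(\Psi(z))^j$ is the Laplace transform of a possibly defective distribution, then $c\ge\gamma$. The converse holds for all $\alpha$ sufficiently close to $1$.
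\end{theorem}

\begin{proof}
If $c<\gamma$, the function is analytic and strictly decreasing on $(-\theta,\infty)$, and its derivative tends to $0$ at $-\theta$. As in Theorem \ref{construction}(iii), it is not the transform of a positive measure. The converse for $c=\gamma$ follows from Lemma \ref{passage}(a) and $\xi(0)\le1$. It extends to $c>\gamma$ on composing with the Bernstein function \eqref{bernstein} with $\alpha'=\alpha$.
\end{proof}

\section{Underloaded tempered Erlang queue}\label{sec4}
Here, we take $\rho<1$ and show that $c=(1-1/\alpha)\kappa$ is admissible for $\alpha$ near $1$. For such $\alpha$ this value is smaller than $\gamma$. So, by Theorem \ref{busy}, the convolutions used in Section \ref{sec3} now involve signed functions, and a different argument is required. Airy limits of signed convolution powers, and the use of \eqref{vdc} to control them, are known from Randles and Saloff-Coste (2015). We need in addition the positivity of the limit, and uniformity as $\alpha\downarrow1$.

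\subsection{Limiting distribution functions}
Let $0\le a\le1$ and $b=1-a$. Define $E_a$ on $\re z\ge0$ by
\[
E_a''(z)=\frac{z}{a+bz},\qquad E_a(0)=E_a'(0)=0,
\]
so that $E_0(z)=z^2/2$ and $E_1(z)=z^3/6$. For $y\in\mathbb{R}$, let
\begin{equation}\label{Ia}
I_a(y)=\frac12+\frac1\pi\int_0^\infty\im\big(e^{iuy+E_a(iu)}\big)\frac{\mathrm{d}u}{u}.
\end{equation}

\begin{lemma}\label{tail}
Let $f$ be a smooth complex function on $[0,U]$ with $f(0)=f'(0)=0$, such that
\[
|f''(u)+E_a''(iu)|\le\tfrac1{16}|E_a''(iu)|,\qquad -\re f''(u)\ge\tfrac12\re E_a''(iu).
\]
Then there is an absolute constant $C$ such that, for $1\le L\le U$, $y\in\mathbb{R}$ and $g\in C^1[L,U]$,
\[
\Big|\int_L^Ue^{iuy+f(u)}g(u)\frac{\mathrm{d}u}{u}\Big|\le CL^{-3/2}\|g\|_{[L,U]} .
\]
\end{lemma}

\begin{proof}
We may assume $\|g\|_{[L,U]}=1$. We have
\begin{equation}\label{Eiu}
E_a''(iu)=\frac{bu^2+iau}{a^2+b^2u^2}.
\end{equation}
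So $\re f$ is non-positive and non-increasing. It suffices to bound the integral over $J=[V,2V]\cap[L,U]$ by $CV^{-3/2}$ for $V=L,2L,4L,\dots$.

Suppose that $2bV\le a$. On $J$, the number $E_a''(iu)$ has argument in $[\pi/4,\pi/2]$ and modulus at least $u/\sqrt2$. Hence $|\im f''|\ge V/4$ there. Also, $\|ge^{\re f}/u\|_J\le2/V$. So \eqref{vdc} gives the bound.

Suppose that $2bV>a$. For $u\ge V/2$, we have $a<4bu$, and hence $\re E_a''(iu)\ge1/17$. Integrating twice gives $\re f\le-V^2/272$ on $J$, which again gives the bound.
\end{proof}

In particular, the integral in \eqref{Ia} converges uniformly in $y$, and $I_a$ is continuous. It need not be monotone; for instance, $I_1'$ is a rescaled Airy function.

\begin{lemma}\label{model}
For all $a\in[0,1]$ and $y_0\in\mathbb{R}$, we have $\inf_{y\ge y_0}I_a(y)>0$.
\end{lemma}

\begin{proof}
The function $I_0$ is the standard normal distribution function, so let $a>0$. Put $\Phi(z)=yz+E_a(z)$ and $\Phi(iu)=-R(u)+i\Theta(u)$ for $u\ge0$. By \eqref{Eiu}, $R$ is non-decreasing with $R(0)=0$, and
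\[
\Theta(u)=yu-G(u),\qquad G''(u)=\frac{au}{a^2+b^2u^2},\qquad G(0)=G'(0)=0 .
\]
Thus $\Theta$ is strictly concave and tends to $-\infty$. Let $M\ge0$ be its maximum and $u_0\ge0$ its largest zero. We prove that $I_a(y)>0$ if $M\le\pi$, and that $I_a(y)\ge1/2-3/(2\pi)>0$ if $M>\pi$. This suffices, since $I_a$ is continuous and $M>\pi$ for all large $y$.

\textit{Case 1: $M\le\pi$.} Here $\sin\Theta\ge0$ on $[0,u_0]$, so it is enough to show that
\begin{equation}\label{goal}
\int_{u_0}^\infty\im e^{\Phi(iu)}\,\frac{\mathrm{d}u}{u}>-\frac\pi2 .
\end{equation}
For $x,u>0$, we have $\re\Phi''(x+iu)\ge x/(a+bx)$. Therefore,
\[
\partial_x\im\Phi(x+iu)=\im\Phi'(x+iu)=\int_0^u\re\Phi''(x+iv)\dd v\ge\frac{ux}{a+bx}.
\]
So, for each $u>u_0$, there is a unique $x(u)>0$ such that $\Phi$ is real at $z(u)=x(u)+iu$. This curve is smooth, and
\[
\frac{\mathrm{d}}{\mathrm{d}u}\Phi(z(u))=-\frac{|\Phi'(z(u))|^2}{\im\Phi'(z(u))}<0 .
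\]
As $z\to\infty$ in the first quadrant, $E_a(z)\sim z^2/(2b)$ if $b>0$, while $E_a(z)=z^3/6$ if $b=0$. It follows that $\Phi(z(u))/|z(u)|\to-\infty$.

We move the integral of $e^{\Phi(z)}/z$ from the imaginary axis to this curve. On the horizontal segment from $iU$ to $z(U)$, the function $\re\Phi$ is convex. So $\re\Phi(rx(U)+iU)\le r\Phi(z(U))$ for $0\le r\le1$. For large $U$, this segment thus contributes at most $x(U)/(U|\Phi(z(U))|)$, which tends to $0$. Let $\vartheta(u)=\arg z(u)\in(0,\pi/2)$. Along the curve, $\im(e^{\Phi}\,\mathrm{d}z/z)=e^\Phi\,\mathrm{d}\vartheta$. Cauchy's theorem and an integration by parts give, for $v>u_0$,
\begin{equation}\label{descent}
\int_v^\infty\im e^{\Phi(iu)}\frac{\mathrm{d}u}{u}
=\Big[\im\int_{iv}^{z(v)}e^{\Phi(z)}\frac{\mathrm{d}z}{z}-\vartheta(v)e^{\Phi(z(v))}\Big]
+\int_v^\infty\vartheta(u)\,\mathrm{d}\big(-e^{\Phi(z(u))}\big).
\end{equation}
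The last integral is positive and increases as $v\downarrow u_0$.

If $u_0>0$, then $x(v)\to0$ as $v\downarrow u_0$. The bracket tends to $-\frac\pi2e^{-R(u_0)}\ge-\frac\pi2$.

If $u_0=0$, then $x(v)$ stays bounded, because $\im\Phi(x+iv)/v\to\Phi'(x)$ and $\Phi'(x)>0$ for large $x$. The function $(e^{\Phi(z)}-1)/z$ is continuous on the closed quadrant and real on the real axis. Hence the bracket equals
\[
-\frac\pi2+\vartheta(v)\big(1-e^{\Phi(z(v))}\big)+o(1).
\]
The middle term is $O(\vartheta(v)|z(v)|)=O(v)$, so the bracket tends to $-\pi/2$. In both situations, \eqref{descent} gives \eqref{goal}.

\textit{Case 2: $M>\pi$.} The function $e^{-R}$ is positive, non-increasing and equal to $1$ at $0$. By the second mean value theorem, it suffices to prove that
\begin{equation}\label{partial}
\int_0^U\sin\Theta(u)\frac{\mathrm{d}u}{u}\ge-\frac32\quad\text{for all }U>0 .
\end{equation}
Let $u_1$ be the maximizer of $\Theta$. Put $u=u_1e^r$ and $T(r)=\Theta(u)$, so that the integrand becomes $\sin T(r)\dd r$. We have
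\[
\frac{\mathrm{d}^2}{\mathrm{d}r^2}\frac{G(u)}{u}=\frac{u^2G''-uG'+G}{u}>0,
\]
because the numerator vanishes at $0$ and has derivative $u(uG'')'>0$. So $e^{-r}T(r)=u_1(y-G(u)/u)$ is concave in $r$. At $r=0$, its value is $M$ and its slope is $-M$. Hence $T(r)\le Me^r(1-r)$. Since $3.3e^{-2.3}<1/3$, $1.9e^{-0.9}<0.78$ and $0.4e^{0.6}<0.78$, we obtain
\begin{equation}\label{levels}
\{T\ge M/3\}\subset[-2.3,1],\qquad\{T\ge0.78M\}\subset[-0.9,0.6].
\end{equation}
Also, $T''=u(y-G'-uG'')$ changes sign exactly once, at some $r_*<0$. So $T$ is convex on $(-\infty,r_*]$ and concave on $[r_*,\infty)$. On each interval of monotonicity of $T$, we may use $T$ as the variable of integration, with weight $1/|T'|$.

Suppose first that $M\le3\pi$. By concavity of $\Theta$, we have $T'=u\Theta'\le T$. So the initial stretch, on which $T$ rises from $0$ to $\pi$, has a non-negative integrand and contributes at least $\int_0^\pi x^{-1}\sin x\dd x>1.8$. By \eqref{levels}, the next stretch $\{T\ge\pi\}$ has length at most $3.3$. On the remaining stretch, the weight decreases as $T$ falls from $\pi$, and $\int_X^\pi\sin x\dd x\ge0$ for all $X\le\pi$. So every initial part of this stretch contributes a non-negative amount. This proves \eqref{partial}.

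Suppose now that $M>3\pi$. On $(-\infty,r_*]$ the weight decreases, and $\int_0^X\sin x\dd x\ge0$ for all $X\ge0$. So every initial part of this interval contributes a non-negative amount. On each of $[r_*,0)$ and $(0,\infty)$, the weight is a non-decreasing function $m(x)$ of the level $x=T<M$. We extend it by zero to the lower levels that are not attained. Then $m$ is a superposition of indicators of intervals $(B,M)$. For any bounded interval $J$,
\[
\int_{J\cap(B,M)}\sin x\dd x\ge-\min\{2,M-B\}=-\int_{M-2}^M\mathbf{1}_{(B,M)}(x)\dd x .
\]
Therefore $\int_Jm(x)\sin x\dd x\ge-\int_{M-2}^Mm(x)\dd x$ for every bounded interval $J$ of levels. On adding the two branches, the integral in \eqref{partial} is at least minus the length of $\{T\ge M-2\}$. As $M-2>0.78M$, this length is at most $1.5$ by \eqref{levels}.
\end{proof}

\subsection{Exact threshold}
From now on, $\rho<1$ and $c=(1-1/\alpha)\kappa$. Differentiating $\phi(s(w))=w$ gives $s'=1/\phi'(s)$ and $-s''/s'=\phi''(s)/\phi'(s)^2$. Thus $s'$ decreases strictly to $0$ on $[0,\infty)$, and
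\[
v_0:=-s''(0)=s'(0)/\kappa>0 .
\]

\begin{lemma}\label{local}
The following hold as $\alpha\downarrow1$.

(i) For each fixed $r>0$, $\Psi'(z)\to1$ and $\Psi(z)/z\to1$ uniformly on $\{\re z\ge-\theta/2,\ |z|\le r\}$. Also, $|\Psi(z)+q|\ge(1-o(1))\max\{q,|z|\}$ uniformly on $\re z\ge0$.

(ii) There is a $\delta_0>0$ such that, on $\Omega=\{\re z\ge-\theta/2,\ |z|\le2\delta_0\}$,
\begin{equation}\label{S2}
-S''(z)=\frac{v_0z}{z+\theta}\big(1+\eps(z)\big),\qquad|\eps(z)|\le C|z|+o(1)\le\frac1{16},
\end{equation}
where $C$ is a constant and the term $o(1)$ is uniform.

(iii) For $z=x+iu\in\Omega$ with $x\ge0$,
\[
-\re S''(z)\ge\frac{v_0}{2}\re\frac{z}{z+\theta}\ge\frac{v_0x}{2(x+\theta)} .
\]
\end{lemma}

\begin{proof}
(i) We have $\theta\to0$ and $\theta^{\alpha-1}=c^{c/\kappa}\to1$. Hence $(z+\theta)^{\alpha-1}\to1$ uniformly on the given set. This proves the claim about $\Psi'$, and integration from $0$ gives the claim about $\Psi(z)/z$. If $\re z\ge0$, then $|\arg(z+\theta)^\alpha|\le\pi\alpha/2$. So
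\[
|\Psi(z)+q|=|(z+\theta)^\alpha+q-c|\ge\sin(\pi\alpha/2)\max\{|z|^\alpha,q-c\},
\]
which gives the last claim.

(ii) Let $w=\Psi(z)$. By the choice of $c$, we have $\Psi''/\Psi'^2=c/(\kappa(w+c))$. Also, $-s''(w)/s'(w)=1/\kappa+O(|w|)$ near $0$. Therefore,
\begin{align*}
-S''(z)&=s'(w)\Psi'(z)^2\Big(\frac1\kappa+O(|w|)-\frac{c}{\kappa(w+c)}\Big)\\
&=\frac{s'(w)\Psi'(z)^2}{\kappa}\,\frac{w}{w+c}\big(1+O(|w+c|)\big).
\end{align*}
As $w=z(1+o(1))$ and $w+c=(z+\theta)(1+o(1))$, we get \eqref{S2} for small $\delta_0$.

(iii) We have
\[
|z+\theta|^2\re\frac{z(1+\eps)}{z+\theta}=(|z|^2+\theta x)(1+\re\eps)-\theta u\im\eps .
\]
So the first inequality follows if $\theta|u\im\eps(z)|\le|z|^2/4$. For $|z|\ge\theta/4$, this follows from $|\eps|\le1/16$. For $|z|\le\theta/4$, note that $\eps$ is analytic on $|z|\le\theta/2$ and real on the real axis. Cauchy's estimate gives $|\eps'|\le1/(4\theta)$ on the smaller disc, and so $|\im\eps(z)|\le|u|/(4\theta)$, as required. The second inequality follows from $|z+\theta|\ge x+\theta$.
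\end{proof}

\begin{theorem}\label{main}
If $\rho<1$, then there is an $\alpha_0>1$ such that
\[
c_*(\alpha)=\underline{c}(\alpha)=\Big(1-\frac1\alpha\Big)\kappa,\qquad1<\alpha\le\alpha_0 .
\]
\end{theorem}

\begin{proof}
By Theorem \ref{threshold} and \eqref{endpoint}, we must show that $c=(1-1/\alpha)\kappa$ is admissible for all $\alpha$ near $1$. Suppose not. Then there is a sequence of triples $(\alpha,n,t)$ with
\[
\alpha\downarrow1,\qquad t>0,\qquad p_n(t)<0 .
\]
All limits below are along this sequence, and we pass to subsequences freely.

By \eqref{Ubound} and Lemma \ref{local}(i), $\xi(\Psi(z))$ is analytic on $\re z\ge0$ and is $O(1/(1+|z|))$ there, uniformly along the sequence. Let $\pi_n=F_n(0)=(1-\rho)U_n(1)>0$ be the stationary probabilities of the classical queue. For $n\ge1$ and any $x>0$, Laplace inversion gives
\begin{align}
p_n(t)&=\frac1{2\pi}\int_{-\infty}^\infty e^{t(x+iu)}\frac{F_n(\Psi(x+iu))}{x+iu}\dd u\label{inv1}\\
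&=\frac{\pi_n}{2}+\frac1\pi\int_0^\infty\im\big(e^{itu}F_n(\Psi(iu))\big)\frac{\mathrm{d}u}{u}.\label{inv2}
\end{align}
The second line follows on moving the contour to the imaginary axis. For $n=0$, the same formulas hold for $p_0-1$, $F_0-1$ and $\pi_0-1$.

When $n\to\infty$, we define $\omega>0$ and $y$ by
\begin{equation}\label{scale}
v_0n\omega^3=\omega+\theta,\qquad y=\omega\big(t-nS'(0)\big).
\end{equation}
Then $\omega\to0$. Along a subsequence, one of the following four cases occurs, and we derive a contradiction in each.

\textit{Case 1: $n$ is constant, and either $n=0$ or $t$ is bounded away from $0$.} Formula \eqref{inv2} holds for $P_n$ with $iu$ in place of $\Psi(iu)$. Hence
\[
|p_n(t)-P_n(t)|\le\frac1\pi\int_0^\infty|F_n(\Psi(iu))-F_n(iu)|\frac{\mathrm{d}u}{u}.
\]
The integrand tends to $0$ and is uniformly $O(\min\{1,u^{-2}\})$, so the right side tends to $0$. But $P_n$ is continuous, is positive on $(0,\infty)$ and tends to $\pi_n$, and $P_0(0)=1$. So $P_n(t)$ is bounded away from $0$ along the sequence, and eventually $p_n(t)>0$.

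\textit{Case 2: $n\ge1$ and $t/n\to0$.} Let $Q_j$ be the inverse transform of $\tilde p_0(z)\xi(\Psi(z))^j$. By \eqref{Un} and \eqref{LT}, $Q_j(t)<0$ for some $j\ge n/d$. Put $m=\alpha j+1\ge2$, so that $t/m\to0$. On a fixed half-plane $\re z\ge x_1$, we have uniformly
\[
\xi(\Psi(z))=\nu z^{-\alpha}\big(1+O(1/|z|)\big),\qquad\tilde p_0(z)=z^{-1}\big(1+O(1/|z|)\big).
\]
So, for $x_1$ large, $\tilde Q_j(z)=\nu^je^{-mT(z)}$, where $T(z)=\log z+O(1/|z|)$ is analytic and is real on the real axis. By Cauchy's estimates, $T'(x)=1/x+O(x^{-2})$ and $T''(z)=-z^{-2}+O(x^{-3})$ on $\re z=x\ge2x_1$. Hence we can choose $x\to\infty$ with $T'(x)=t/m$. Inversion on the line $z=x(1+iv)$ shows that $Q_j(t)$ is a positive multiple of
\[
\int_{-\infty}^\infty e^{-mD(v)}\dd v,\qquad D(v)=T(x+ixv)-T(x)-ixvT'(x).
\]
Here $D(v)=\log(1+iv)-iv+O(v^2/x)$, and eventually
\[
\re D(v)=\tfrac12\log(1+v^2)+O\big(\min\{1,v^2\}/x\big)\ge\tfrac13\log(1+v^2).
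\]
If $m\to m_0<\infty$, dominated convergence shows that the integral tends to
\[
\int_{-\infty}^\infty\frac{e^{im_0v}}{(1+iv)^{m_0}}\dd v=\frac{2\pi m_0^{m_0-1}e^{-m_0}}{\Gamma(m_0)}>0 .
\]
If $m\to\infty$, we replace $v$ by $v/\sqrt m$ and use $(1+v^2/m)^{-m/3}\le(1+v^2/2)^{-2/3}$. The integral is then asymptotic to $\sqrt{2\pi/m}$. Both contradict $Q_j(t)<0$.

\textit{Preparation for Cases 3 and 4.} Let $n\to\infty$, and let $x\ge0$ converge to some $x_\infty<\infty$. By Lemma \ref{classical}, on a disc about $x_\infty$,
\[
F_n(w)=K_n(w)e^{-ns(w)},
\]
where the analytic functions $K_n$ converge uniformly to a function $K$. We have $K(x_\infty)>0$, since $H(1,\xi(x_\infty))\le\rho<1$. On a smaller disc, the derivatives $K_n'$ are uniformly bounded.

Fix $\delta\in(0,\delta_0]$ so small that $\Psi(x+iu)$ eventually lies in the smaller disc for $|u|\le\delta$. By Lemma \ref{local}(i), there are constants $r<1$ and $C$ such that eventually
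\[
\frac{\Psi(x)+q}{|\Psi(x+iu)+q|}\le\min\{r,C/|u|\},\qquad|u|\ge\delta .
\]
So \eqref{Ubound} and \eqref{WH} give
\begin{equation}\label{far}
\int_{|u|\ge\delta}|F_n(\Psi(x+iu))|\frac{\mathrm{d}u}{|u|}=O\big(r^{n/d}e^{-nS(x)}\big).
\end{equation}
Finally, put $a=\theta/(\theta+\omega)$ and $\mathcal{E}(z)=-n\big(S(\omega z)-S(0)-\omega zS'(0)\big)$. By \eqref{S2} and \eqref{scale},
\begin{equation}\label{rescaled}
\mathcal{E}''(z)=E_a''(z)\big(1+\eps(\omega z)\big),\qquad \re z\ge0,\ |\omega z|\le2\delta_0 .
\end{equation}

\textit{Case 3: $n\to\infty$, $t/n$ is bounded away from $0$, and $y\to-\infty$.} Eventually $t/n<S'(0)$, so we may assume that $t/n\to s'(x_\infty)$ for some $x_\infty\in[0,\infty)$. By Lemma \ref{local}(i), $S'\to s'$ uniformly on compact subsets of $[0,\infty)$. So there are $x>0$ with $nS'(x)=t$ and $x\to x_\infty$. Put $\sigma^2=-nS''(x)=O(n)$. We claim that $\sigma^2>0$ and that, for small $\delta$,
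\begin{equation}\label{saddle}
x\sigma\to\infty,\qquad-n\re S''(x+iu)\ge\frac{\sigma^2}{3}\ \text{ for }|u|\le\delta,\qquad\frac{S''(x+iv/\sigma)}{S''(x)}\to1,
\end{equation}
where the last limit is locally uniform in $v$.

If $x_\infty>0$, the claim holds because $S\to s$ uniformly on a complex neighbourhood of $x_\infty$, and $s''(x_\infty)<0$. Let $x_\infty=0$. We have $\mathcal{E}'(x/\omega)=-y\to\infty$, while \eqref{rescaled} gives $0\le\mathcal{E}''(z)\le2\max\{1,z\}$ on $[0,x/\omega]$. So $x/\omega\to\infty$. By \eqref{S2}, $\sigma^2\sim v_0nx/(x+\theta)$, and hence
\[
x^2\sigma^2\sim\Big(\frac x\omega\Big)^3\,\frac{\omega+\theta}{x+\theta}\ge\Big(\frac x\omega\Big)^2\to\infty .
\]
The second part of \eqref{saddle} follows from Lemma \ref{local}(iii). The third follows from \eqref{S2}, since $v/\sigma=o(x)$.

Now we substitute $u=v/\sigma$ in the part $|u|\le\delta$ of \eqref{inv1}, and take out the factor $e^{tx-nS(x)}/(2\pi x\sigma)$. By \eqref{saddle}, the remaining integrand is $O(e^{-v^2/6})$ and tends to $K(x_\infty)e^{-v^2/2}$. The part $|u|\ge\delta$ is negligible by \eqref{far}, as $x\sigma=O(\sqrt n)$. Therefore,
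\[
p_n(t)\sim\frac{K(x_\infty)}{\sqrt{2\pi}\,x\sigma}\,e^{tx-nS(x)}>0 .
\]

\textit{Case 4: $n\to\infty$ and $y\ge y_0$ for some fixed $y_0$.} We take $x=x_\infty=0$, and assume that $a\to a_\infty\in[0,1]$. Let $g(u)=K_n(\Psi(i\omega u))/K_n(0)$. Then $g(0)=1$ and $g'=O(\omega)$ on $[0,\delta/\omega]$, so $\|g\|_{[0,\delta/\omega]}$ is bounded. From \eqref{inv2} and \eqref{far},
\begin{equation}\label{edge}
\frac{p_n(t)}{\pi_n}=\frac12+\frac1\pi\int_0^{\delta/\omega}\im\big(e^{iuy+\mathcal{E}(iu)}g(u)\big)\frac{\mathrm{d}u}{u}+o(1).
\end{equation}
Fix $L\ge1$. By \eqref{rescaled} and Lemma \ref{local}(iii), Lemma \ref{tail} applies to $f(u)=\mathcal{E}(iu)$. So the part $u\ge L$ of \eqref{edge} is $O(L^{-3/2})$, uniformly along the sequence. The same is true of the integral defining $I_{a_\infty}(y)$.

On $(0,L]$, the functions $\mathcal{E}''(iu)$ converge boundedly to $E_{a_\infty}''(iu)$. Hence the first derivatives converge uniformly, and
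\[
\sup_{0<u\le L}\frac1u\big|e^{\mathcal{E}(iu)}g(u)-e^{E_{a_\infty}(iu)}\big|\to0 .
\]
Neither estimate depends on $y$. As $L$ is arbitrary, we get $p_n(t)/\pi_n-I_{a_\infty}(y)\to0$. By Lemma \ref{model}, eventually $p_n(t)>0$. This completes the proof.
\end{proof}

\begin{remark}
For $\rho<1$ and $\alpha>1$ sufficiently close to $1$, the results of Dhillon and Kataria (2025) thus fail at three different levels of tempering,
\[
(1-1/\alpha)\kappa<\gamma<\Lambda+k\mu .
\]
The state probabilities are non-negative exactly when $\theta^\alpha$ reaches the first level (Theorem \ref{main}). The busy period transform defines a distribution exactly when $\theta^\alpha$ reaches the second (Theorem \ref{busy}). The sojourn time transform for non-zero states does so exactly when $\theta^\alpha$ reaches the third (Theorem \ref{construction}).
\end{remark}

\end{document}
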